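\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\denc}{d_{\mathrm{enc}}}
\newcommand{\dhead}{d_{\mathrm{head}}}
\newcommand{\nenc}{n_{\mathrm{enc}}}
\newcommand{\nnoisy}{n_{\mathrm{noisy}}}

\title{The Sample Complexity of Concept Bottleneck Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many training examples can be saved by annotating them with concepts. For ordinary classification, the VC dimension gives the sample complexity of every model class. We prove the corresponding theorem for concept bottleneck models with binary labels and exact concept annotations. For every class of encoders and every class of heads, the optimal sample complexity splits, up to universal constants, into the cost of learning each half when the other is known. The head is governed by a VC dimension, and label noise affects only this term. The encoder is governed by a new parameter, the \emph{twin dimension} $d$: error $\eps$ takes between $d/\eps$ and $d\log(1/\eps)/\eps$ examples. Both ends are attained. In particular, there are bottlenecks on which \emph{every} learner pays the logarithm, which never happens in ordinary classification. The same construction determines the sample complexity of black-box boosting from constant error.
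\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a hospital is assembling x-rays to train a classifier. It can spend its budget on more patients, or it can ask its radiologists to record the findings behind each diagnosis. Those findings will not be available when the classifier is used. How many patients are they worth?

Koh et al.~\cite{koh} raised this question for \emph{concept bottleneck models}, in which an encoder $g$ maps the input $x$ to concepts $c$ and a head $f$ maps $c$ to the label $y$. On knee x-rays, a bottleneck trained on about a quarter of the data matched a standard end-to-end model. They asked for a theory of when and why bottlenecks win, and they analyzed one estimator in one model, Gaussian linear regression. With $p$ input dimensions and $k$ noiseless concepts, they found that the asymptotic excess error falls by a factor of $p/k$.

We answer the question for all architectures, all input distributions and the best possible learner. The obvious approach is to count the examples needed to predict the concepts, but this measures the wrong thing. Annotations can make an unlearnable label learnable even when almost none of the concepts can be predicted better than chance.

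One would still expect the answer to have the familiar form of a dimension divided by $\eps$. Early bounds in learning theory carried an extra $\log(1/\eps)$, and better algorithms have removed it for binary classes \cite{hlw,hanneke}, partial classes \cite{aden23}, multiclass classes \cite{pabbaraju} and autoregressive chains of thought \cite{li}. We show that with concept annotations it cannot be removed.

\textbf{Contributions.} Table~\ref{tab:main} summarizes the results.
\begin{enumerate}
\item The sample complexity of a bottleneck is the sum of those of its two halves, up to universal constants (Theorem~\ref{thm:split}). Training the head first attains it.
\item The encoder half is learnable exactly when its twin dimension is finite, and this dimension fixes its sample complexity within a factor of $\log(1/\eps)$ (Theorem~\ref{thm:dim}).
\item For every $d$ there is a bottleneck of twin dimension $\Theta(d)$ whose sample complexity is $\Theta(d\log(1/\eps)/\eps)$ (Theorem~\ref{thm:log}). So Theorem~\ref{thm:dim} cannot be improved.
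\end{enumerate}
As consequences, $k$ binary concepts save at most a factor of $O(k)$ with clean labels, and the factor $p/k$ of Koh et al.\ is an instance of a law that holds for every learnable architecture with noisy labels.

\begin{table}[t]
\centering
\caption{Examples needed for expected (excess) error $\eps$, up to universal constants. Here $v$ is the VC dimension of the end-to-end class. The factor $\Lambda$ lies between $1$ and $\log(1/\eps)$, and both values occur.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Training data & Clean labels & Noisy labels\\
\midrule
$(x,y)$ (classical) & $v/\eps$ & $v/\eps^2$\\
$(x,c,y)$ (this paper) & $\Lambda\,\denc/\eps+\dhead/\eps$ & $\Lambda\,\denc/\eps+\dhead/\eps^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

\textbf{Theory of concept bottlenecks.} The closest analyses concern particular models: the least squares calculation of Koh et al.~\cite{koh}, and Bayesian asymptotics for linear networks \cite{hayashi}.

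\textbf{Privileged information.} Concept annotations are a form of the training-only information studied by Vapnik and Vashist~\cite{vapnik}. Existing theory bounds particular procedures \cite{pechyony,sharoni}, or measures the benefit through quantities that depend on a distribution or a prior \cite{altabaa,bokov}. We know of no earlier distribution-free characterization. Theorems~\ref{thm:dim} and~\ref{thm:log} cover any privileged information that is determined by the input and the target, since the label can be stored as one coordinate of $c$. Fitting a teacher on privileged features and then imitating it is generalized distillation \cite{lopez}; see also \cite{xia}. Theorem~\ref{thm:split} shows that this order of training is minimax optimal.

\textbf{Chain-of-thought supervision.} Joshi et al.~\cite{joshi}, Hanneke et al.~\cite{hmm} and Li~\cite{li} study annotations generated by iterating a learnable next-token rule. In that setting the annotations can themselves be learned. We do not assume this.

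\textbf{Dimensions.} The twin dimension adapts the one-inclusion graph of Haussler et al.~\cite{hlw} and the pseudo-cubes of Daniely and Shalev-Shwartz~\cite{ds}, which characterize multiclass learning \cite{brukhim}. Lemma~\ref{lem:weak} follows their leave-one-out method, with a compactness step as in \cite{asilis}.

\textbf{Boosting.} Our upper bound is boosting by filtering \cite{schapire,freund}, with weights capped as in \cite{domingo}. Boosting with a single logarithm also appears in \cite{cunha}. Larsen and Ritzert~\cite{larsen} remove the logarithm when complexity is measured by the VC dimension of the weak hypotheses. We show that it must remain when complexity is measured by the weak learner's sample size, as in Schapire's original theorem.

\section{Setup}\label{sec:setup}

Let $\X$ be the input space, taken to be countable to avoid questions of measurability, and let $\C$ be any set of concept vectors. An \emph{architecture} consists of a class $\G$ of encoders $g:\X\to\C$ and a class $\F$ of heads $f:\C\to\{0,1\}$. A learner receives i.i.d.\ examples $(x,c,y)$, where $c=g^*(x)$ for an unknown $g^*\in\G$. It may be randomized, and it outputs any predictor $h:\X\to\{0,1\}$. We consider three tasks, each for the worst case over targets and distributions.

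\begin{enumerate}
\item With \emph{clean labels}, $y=f^*(c)$ for an unknown $f^*\in\F$. Let $n(\eps)$ be the least sample size at which some learner has expected error at most $\eps$.
\item With \emph{noisy labels}, the law of $(x,y)$ is arbitrary, so the concepts may also be incomplete. Let $\nnoisy(\eps)$ be the least sample size for expected error at most $\inf_{f\in\F}\Pr[f(c)\ne y]+\eps$.
\item With a \emph{known head} $f$, let $n_f(\eps)$ be the value of $n(\eps)$ for the architecture $(\G,\{f\})$. Let $\nenc(\eps)=\sup_{f\in\F}n_f(\eps)$.
\end{enumerate}
A \emph{standard} learner faces the same tasks but sees only $(x,y)$. Write
\[
v=\VC(\F\circ\G),\qquad \dhead=\sup_{g\in\G}\VC(\F\circ g).
\]
The parameter $\denc$ is defined in Section~\ref{sec:dim}. To exclude degenerate problems, our general statements assume $\max(\denc,\dhead)\ge2$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\eps$ is at most a small universal constant unless a range is given.

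\textbf{Classical facts.} We use three results about a binary class of VC dimension $D$.
\begin{itemize}
\item[(F1)] For $D\ge2$, expected error $\eps$ with clean labels takes $\Theta(D/\eps)$ examples \cite{hlw}.
\item[(F2)] For $D\ge1$, expected excess error $\eps$ with noisy labels takes $\Theta(D/\eps^2)$ examples, and empirical risk minimization attains this. The lower bound already holds when the labels of a member of the class are flipped at a common rate below $1/2$ \cite{ab}.
\item[(F3)] Fix any rule that returns a member of the class consistent with its sample. The majority vote of its outputs on three independent clean samples of size $n$ has expected error $O(D/n)$ \cite{aden24}.
\end{itemize}
Facts (F1) and (F2) give the first row of Table~\ref{tab:main}.

\section{Splitting the bottleneck}\label{sec:split}

Without annotations, a composition can be far harder to learn than either half. With annotations this cannot happen.

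\begin{theorem}[Splitting]\label{thm:split}
For every architecture,
\[
n(\eps)\asymp \nenc(\eps)+\frac{\dhead}{\eps},
\qquad
\nnoisy(\eps)\asymp \nenc(\eps)+\frac{\dhead}{\eps^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:split}. The learner first fits a head $\hat f$ to the pairs $(c,y)$. It then discards the labels and learns to predict $\hat f(c)$ from $x$, using the annotations. This second stage is noiseless, and it needs only what $\hat f$ reads from the concepts.

\textbf{Task and concept accuracy.} The resulting predictor can be put back in bottleneck form at little cost to concept accuracy. For $\C=\{0,1\}^k$, define the concept error of an encoder as the expected fraction of concepts that it gets wrong.

\begin{proposition}[Bottleneck form]\label{prop:form}
Let $\C=\{0,1\}^k$, and let $\hat g$ be any encoder, with concept error $\eta$. From $\hat g$ and samples of the sizes in Theorem~\ref{thm:split}, one can build a model $\hat f\circ\tilde g$ with expected (excess) task error at most $\eps$ and expected concept error at most $2\eta+\eps$. The same task bound holds when all predicted concepts are replaced by the true ones.
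\end{proposition}

\textbf{Other training schemes.} The independent, sequential and joint schemes of \cite{koh} all return a pair in $\G\times\F$, whereas our learner may leave these classes. This freedom is needed. On one architecture with $k$ binary concepts, every learner that returns such a pair needs $\Omega(k)$ examples for error $1/4$, although three examples suffice (Appendix~\ref{app:examples}).

\section{Characterizing the encoder}\label{sec:dim}

Fix a head $f$ and distinct inputs $x_1,\dots,x_s$. A \emph{pattern} is a tuple $z=(g(x_1),\dots,g(x_s))$ with $g\in\G$. Two patterns $z,z'$ are \emph{twins at $i$} if $z_j=z'_j$ for all $j\ne i$ and $f(z_i)\ne f(z'_i)$. Thus twins disagree on the label of $x_i$, and the annotations of the other points cannot tell them apart.

\begin{definition}[Twin dimension]
The points $x_1,\dots,x_s$ are \emph{half-shattered} if there are a finite nonempty list $V$ of patterns, with repetitions allowed, and matchings $M_1,\dots,M_s$ on the entries of $V$, such that $M_i$ pairs only twins at $i$ and
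\[
\frac1s\sum_{i=1}^s\frac{2|M_i|}{|V|}\ge\frac12 .
\]
The \emph{twin dimension} of $(\G,f)$ is the supremum of the sizes of half-shattered sets, or zero if there are none. Its supremum over $f\in\F$ is $\denc$.
\end{definition}

In words, the matchings cover at least half of the list on average. Two simpler definitions suggest themselves, and both fail (Appendix~\ref{app:examples}). If the matchings must be perfect, an unlearnable problem gets dimension one. If each pattern need only have some twin at every $i$, as in a pseudo-cube, easy problems get unbounded dimension.

\begin{theorem}[Characterization]\label{thm:dim}
For every architecture and every $\eps\le1/8$,
\[
\frac{\denc-1}{16\,\eps}\ \le\ \nenc(\eps)\ \lesssim\ \frac{\denc\log(1/\eps)}{\eps}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:dim}. Together with Theorem~\ref{thm:split}, it shows that an architecture is learnable from annotated examples, with clean or noisy labels, if and only if $\denc$ and $\dhead$ are finite.

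The lower bound is attained when the only concept is the label itself. A shattered set is then half-shattered, so (F1) gives $\denc\asymp v$ and $\nenc(\eps)\asymp\denc/\eps$.

\section{A logarithm that no learner can remove}\label{sec:log}

We now show that the upper bound is attained too. Let $\X$ consist of $d$ countably infinite blocks. Each input is positive or negative, and it \emph{points to} some of the other inputs in its block. The labels are arbitrary, but each pair of distinct inputs in a block must obey these rules:
\begin{itemize}
\item[(R1)] Two positives point to each other.
\item[(R2)] A positive and a negative either point to each other, or neither points to the other.
\item[(R3)] Of two negatives, exactly one points to the other.
\end{itemize}
The concept vector of $x$ consists of its label, followed by one bit for each input in its block that says whether $x$ points to it. Let $\G_d$ contain the encoder of every configuration that obeys the rules. The only head $f$ reads the first coordinate. (Rules R1--R3 combine a planted clique with the parity relation of a Popescu--Rohrlich box \cite{pr}.)

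\begin{theorem}[The logarithm is necessary]\label{thm:log}
For every $d\ge1$, the architecture $(\G_d,\{f\})$ has $\denc\asymp d$ and
\[
n(\eps)\asymp\frac{d\log(1/\eps)}{\eps}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:log}, and we sketch it here for one block.

\textbf{Why constant error is easy.} Take any distribution on positives and any distribution on negatives. Draw one voter from each, and let each vote for the inputs that it points to. By (R2), positives vote for negatives exactly as often as negatives vote for positives. Positives always vote for positives, and negatives vote for negatives at most half the time. So positives lead by half a vote under \emph{every} pair of distributions. This lets a committee of constant size predict well.

\textbf{Why small error is hard.} Let positives have frequency about $\eps$, and choose the pointers at random subject to the rules. A negative example points to a new input with probability $1/2$ whatever its label, so it gives no evidence. A positive example can at most double the odds that the new input is positive. These odds start near $\eps$, so the learner needs about $\log_2(1/\eps)$ positive examples. Each one costs $1/\eps$ draws.

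\textbf{Consequences.} No choice of dimension can express $n(\eps)$, up to constants, as that dimension times a fixed function of $\eps$. The example also separates the usefulness of concepts from their predictability. Every labeling occurs in $\G_d$, so a standard learner cannot learn at all. Yet in the random configuration, a pointer between two unseen inputs is a fair coin unless both are positive.

Finally, the example settles a question that does not mention concepts. Call an oracle a \emph{weak learner with sample size $m$} for a target labeling if, for every input distribution, it turns $m$ labeled examples into a predictor with expected error at most $1/4$. A \emph{black-box booster} may call the oracle any number of times on sequences formed from its own training examples. It must succeed for every target and every such oracle.

\begin{corollary}[Sample complexity of boosting]\label{cor:boost}
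For all $m$ above a universal constant, the best black-box booster needs $\Theta(m\log(1/\eps)/\eps)$ examples to reach expected error $\eps$.
\end{corollary}

\section{Comparing with standard models}\label{sec:compare}

\textbf{Clean labels.} By Table~\ref{tab:main}, annotations divide the sample complexity by $v/(\denc+\dhead)$, up to the factor $\Lambda$. The number of concepts limits this saving.

\begin{proposition}[The value of $k$ concepts]\label{prop:k}
If $\C=\{0,1\}^k$, then $v\lesssim k(\denc+\dhead)$. Hence a standard learner reaches error $\eps$ with clean labels from $O(k\,n(\eps))$ examples. The factor $k$ is attained up to a constant.
\end{proposition}

\textbf{Noisy labels.} Suppose that $\denc$ is finite and $1\le\dhead<\infty$. For all sufficiently small $\eps$, the head term in Theorem~\ref{thm:split} dominates, and
\[
\frac{\text{examples needed with concepts}}{\text{examples needed without concepts}}\asymp\frac{\dhead}{v}.
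\]
For linear maps from $p$ to $k\le p$ dimensions followed by halfspaces, $\dhead=k+1$ and $v=p+1$. This recovers, for classification and without any distributional assumption, the ratio $k/p$ that Koh et al.\ obtain for noiseless concepts.

\textbf{A nonlinear example.} Let each of $k\ge2$ concepts be a halfspace in $p\ge4$ dimensions, and let the heads be halfspaces. Learning each concept to error $\eps/k$ gives $\nenc(\eps)\lesssim kp/\eps$. Hence $n(\eps)\lesssim kp/\eps$ and $\nnoisy(\eps)\lesssim kp/\eps+k/\eps^2$. The end-to-end class contains all unions of $k$ halfspaces, which have VC dimension $\Theta(kp\log k)$ \cite{csikos}. Annotations therefore save a factor of at least order $\log k$ with clean labels. With noisy labels and $\eps\le1/p$, they save at least order $p\log k$.

\section{Discussion}\label{sec:discussion}

Concept annotations have two separate effects. They replace the end-to-end dimension by $\denc+\dhead$, and they confine the cost of label noise to the head. Our results concern sample size only, and the optimal learners need not be computationally efficient. Three questions remain open.

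\textbf{Intermediate rates.} We have exhibited the rates $1/\eps$ and $\log(1/\eps)/\eps$. We do not know which rates between them occur.

\textbf{Few concepts.} At a given $\eps$, the lower bound in Theorem~\ref{thm:log} uses $O(\log(1/\eps)/\eps)$ binary concepts. For fixed $k$, Proposition~\ref{prop:k} caps the factor $\Lambda$ at $O(k)$. Is the true cap $O(\log k)$?

\textbf{Random concepts.} We assumed that the input determines the concepts. Theorem~\ref{thm:split} is false without this assumption: each half can be trivial while the whole is arbitrarily hard (Appendix~\ref{app:examples}). It would be useful to know which kinds of concept noise preserve the splitting.

\appendix

\section{Sample complexity with a known head}\label{app:dim}

Fix a head $f$, and let $d$ be the twin dimension of $(\G,f)$. We prove Theorem~\ref{thm:dim} in three steps: a lower bound, a learner with error $1/4$, and a way to reduce that error.

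\begin{lemma}[Lower bound]\label{lem:lower}
If $s\ge2$ points are half-shattered and $\eps\le1/8$, then $n_f(\eps)\ge(s-1)/(16\eps)$.
\end{lemma}
\begin{proof}
Order the points so that $M_s$ is the smallest matching. Then $\sum_{i<s}|M_i|\ge(s-1)|V|/4$. Give each of $x_1,\dots,x_{s-1}$ probability $q=8\eps/(s-1)$, and give the remaining probability to $x_s$. Draw the target uniformly from the list $V$.

If $x_i$ is not sampled, the two members of a pair in $M_i$ produce identical samples. Their probabilities of error at $x_i$ therefore sum to one. The expected error of any learner with $n$ examples is thus at least
\[
\sum_{i<s}q(1-q)^n\frac{|M_i|}{|V|}\ge2\eps(1-nq).
\]
This exceeds $\eps$ when $n<1/(2q)=(s-1)/(16\eps)$.
\end{proof}

\begin{lemma}[Constant error]\label{lem:weak}
$n_f(1/4)\le2d$.
\end{lemma}
\begin{proof}
Fix $s$ distinct inputs. A \emph{rule} assigns a probability of predicting $1$ to each index $i$ and each possible value of $(z_j)_{j\ne i}$. Its \emph{loss} on a pattern $z$ is the expected number of indices $i$ at which it mispredicts $f(z_i)$. If $s\le d$, guessing at random has loss at most $d/2$.

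Suppose that $s>d$, and take any finite list $V$ of patterns. For each $i$, group the entries by their coordinates other than $i$. The best rule for $V$ errs on the minority label of each group. The number of minority entries equals the size of a largest matching of twins in that group. Since the inputs are not half-shattered, this rule has average loss below $s/4$ on $V$.

Lists represent all finitely supported priors with rational weights. By continuity and the minimax theorem, every finite set of patterns therefore has a rule with loss at most $s/4$ on each of its members. The rules form a compact product of intervals, and each loss is continuous. Hence a single rule has loss at most $s/4$ on all patterns.

Fix such a rule for every finite set of inputs. Given $n=2d$ examples and a test input, return the observed label if that input was sampled. Otherwise apply the rule for the distinct inputs among all $n+1$. By exchangeability, the expected error is at most $\max\{d/2,(n+1)/4\}/(n+1)\le1/4$.
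\end{proof}

\begin{lemma}[Error reduction]\label{lem:boost}
Let $0<\eps\le\alpha\le1/4$. Suppose that a learner has expected error at most $\alpha$ from $m$ clean examples, under every input distribution. Using it as a subroutine, one can reach expected error $\eps$ from
\[
O\!\left(\frac{\alpha m+1}{\eps}\cdot\frac{\log(1/\eps)}{\log(1/\alpha)}\right)
\]
examples.
\end{lemma}
\begin{proof}
Write $\alpha=4^{-u}$ with $u\ge1$, and set
\[
a=0.6^u,\qquad b=2^u,\qquad \rho=0.95^u,\qquad \delta=\eps/656,\qquad \gamma=\delta/\alpha\le1.
\]
The function $t\mapsto t^u$ is convex and $0.6+0.5=0.95+0.15$, so
\begin{equation}\label{eq:rho}
a+\alpha(b-a)=0.6^u+0.5^u-0.15^u\le\rho .
\end{equation}
Let $T_0$ be the least integer with $\rho^{T_0}\le\delta$. Let $T=16T_0$ and $N=\lceil(2\alpha m+3)/\delta\rceil$. We run $T$ rounds with $N$ fresh examples each, which is within the stated bound. Write $P\phi$ for the mean of a function $\phi$ under the input distribution.

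\emph{The algorithm.} Start with $\Phi_0\equiv1$. In round $t$, keep each fresh example with probability
\[
w(x)=\max\bigl\{\gamma,\ \min\{1,b\Phi_{t-1}(x)\}-a\Phi_{t-1}(x)\bigr\}.
\]
Run the given learner on the first $m$ kept examples to get $h_t$. If fewer are kept, let $h_t\equiv0$. Then set
\[
\Phi_t(x)=\begin{cases}a\,\Phi_{t-1}(x)&\text{if $h_t$ is correct at $x$,}\\ \min\{1,b\,\Phi_{t-1}(x)\}&\text{otherwise.}\end{cases}
\]
These values can be computed on any labeled example. Output the majority vote of $h_1,\dots,h_T$.

\emph{The potential falls.} Condition on the rounds before $t$, and let $W=Pw$. Then $\gamma\le W\le\gamma+(b-a)P\Phi_{t-1}$. Since $NW\ge2m$, a Chernoff bound shows that fewer than $m$ examples are kept with probability at most $e^{-NW/8}$. Otherwise the first $m$ are i.i.d.\ from the input distribution reweighted by $w/W$. Hence
\[
\E\,P\bigl(w\cdot\mathbf 1[h_t\text{ errs}]\bigr)\le\alpha W+We^{-NW/8}\le\alpha W+3/N\le\alpha W+\delta .
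\]
Pointwise, $\Phi_t\le a\Phi_{t-1}+w\cdot\mathbf 1[h_t\text{ errs}]$. With \eqref{eq:rho}, this gives $\E P\Phi_t\le\rho\,\E P\Phi_{t-1}+2\delta$. Since $\rho\le0.95$, it follows that
\begin{equation}\label{eq:phi}
\E P\Phi_t\le\rho^t+40\delta\le41\delta\qquad\text{for all }t\ge T_0 .
\end{equation}

\emph{Errors keep the potential high.} Suppose that the vote errs at $x$, so that at least $T/2$ of the $h_t$ do. Let $R$ be the number of rounds that end with $\Phi_t(x)=1$. A correct round multiplies $\Phi(x)$ by $a$. An incorrect round multiplies it by $b$, unless it ends at $1$, in which case the factor is at least $1$. Thus
\[
1\ge\Phi_T(x)\ge a^{T/2}b^{T/2-R}.
\]
This gives $R\ge(T/2)\log_21.2\ge T/8=2T_0$, and so $\sum_{t>T_0}\Phi_t(x)\ge T_0$. By Markov's inequality and \eqref{eq:phi}, the expected error of the vote is at most $(T/T_0)\cdot41\delta=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
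Lemma~\ref{lem:lower} gives $n_f(\eps)\ge(d-1)/(16\eps)$. If $d=0$, all encoders give the same label to each input, and $n_f(\eps)=0$. If $d\ge1$, Lemmas~\ref{lem:weak} and~\ref{lem:boost} with $\alpha=1/4$ give $n_f(\eps)\lesssim d\log(1/\eps)/\eps$. Take the supremum over $f$.
\end{proof}

\section{Learning the head first}\label{app:split}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Since $\max(\denc,\dhead)\ge2$, Theorem~\ref{thm:dim} shows that both right-hand sides are at least a constant times $1/\eps$.

\emph{Lower bounds.} Each $(\G,\{f\})$ is a subproblem, so $\nnoisy(\eps)\ge n(\eps)\ge\nenc(\eps)$. Each $(\{g\},\F)$ is also a subproblem. There the annotation is a known function of the input, so the task is ordinary learning of $\F\circ g$. Facts (F1) and (F2) give the head terms. If $\dhead=1$, then $\denc\ge2$, and the term $1/\eps$ is absorbed by $\nenc(\eps)$.

\emph{Upper bounds.} The concept vectors lie in $g^*(\X)$. On that set, $\F$ has VC dimension at most $\dhead$.

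With clean labels, fit consistent heads $f_1,f_2,f_3\in\F$ to three independent samples of pairs $(c,y)$, and let $\hat f$ be their majority vote. By (F3), $O(\dhead/\eps)$ examples make the expected error of $\hat f\circ g^*$ at most $\eps/4$. With noisy labels, let $\hat f=f_1=f_2=f_3$ be an empirical risk minimizer. By (F2), $O(\dhead/\eps^2)$ examples make its expected excess error at most $\eps/4$.

Now draw $\nenc(\eps/4)$ fresh examples. For each $i$, the triples $(x,c,f_i(c))$ form a clean sample for $(\G,\{f_i\})$. An optimal learner for that problem returns $h_i$ with $\E\Pr[h_i(x)\ne f_i(g^*(x))]\le\eps/4$. The majority vote $h$ of $h_1,h_2,h_3$ therefore satisfies
\begin{equation}\label{eq:agree}
\E\Pr[h(x)\ne\hat f(g^*(x))]\le3\eps/4,
\end{equation}
so its expected (excess) error is at most $\eps$. Finally, Lemma~\ref{lem:boost} with $\alpha=\eps$ gives $\nenc(\eps/4)\lesssim\nenc(\eps)+1/\eps$.
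\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:form}]
Take $\hat f$ and $h$ as above. Let $\tilde g(x)$ be a vector closest to $\hat g(x)$ in Hamming distance among those $c$ with $\hat f(c)=h(x)$. If there is none, let $\tilde g(x)=\hat g(x)$.

Suppose that $h(x)=\hat f(g^*(x))$. Then $g^*(x)$ is a candidate, so $\hat f(\tilde g(x))=\hat f(g^*(x))$. By the triangle inequality, $\tilde g(x)$ is at most twice as far from $g^*(x)$ as $\hat g(x)$ is. Both error bounds now follow from \eqref{eq:agree}. With the true concepts the model is $\hat f\circ g^*$, whose expected (excess) error is at most $\eps/4$.
\end{proof}

\section{Sample complexity of the pointer bottleneck}\label{app:log}

To prove Theorem~\ref{thm:log}, we bound the sample complexity of $(\G_d,\{f\})$ at constant error and at small error. Let $y(x)\in\{0,1\}$ be the label of $x$. Let $A(x,x')$ indicate that $x$ points to $x'$, with the convention $A(x,x)=y(x)$. The annotation of $x$ reveals $A(x,\cdot)$.

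\begin{lemma}[Constant error is easy]\label{lem:easy}
$n(1/8)\lesssim d$.
\end{lemma}
\begin{proof}
First consider a single block. A \emph{committee} consists of $128$ training examples, with repetitions allowed, and a threshold in $\{0,\dots,129\}$. It predicts $1$ at $x'$ if the number of its members $x$ with $A(x,x')=1$ reaches the threshold. We claim that every nonempty sample has a committee with training error at most $1/32$. If only one label appears, a constant committee works, so assume that both appear.

Let $\mu$ be a distribution on the sampled positives and $\nu$ a distribution on the sampled negatives. Write $A(\mu,\nu)$ for the mean of $A(x,x')$ over independent $x\sim\mu$ and $x'\sim\nu$, and similarly for other arguments. The three rules give
\[
A(\mu,\mu)=1,\qquad A(\mu,\nu)=A(\nu,\mu),\qquad A(\nu,\nu)\le1/2 .
\]
Consider the zero-sum game in which one player picks $(\mu,\nu)$, the other picks $(\mu',\nu')$, and the first player receives
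\[
A(\mu,\mu')+A(\nu,\mu')-A(\mu,\nu')-A(\nu,\nu').
\]
This payoff is affine in each player's choice. By copying the opponent, the first player receives at least $1/2$. By the minimax theorem, some fixed $(\mu,\nu)$ therefore guarantees $1/2$. Taking $\mu'$ and $\nu'$ to be point masses, we see that the score $A(\mu,x')+A(\nu,x')$ of every sampled positive exceeds that of every sampled negative by at least $1/2$.

Draw $64$ members from $\mu$ and $64$ from $\nu$. The expected vote counts of positives and negatives are then separated by a gap of at least $32$. Threshold at the midpoint of this gap. By Hoeffding's inequality, each training point is misclassified with probability at most $\exp(-2\cdot16^2/128)=e^{-4}<1/32$. This proves the claim.

We finish with the usual compression argument \cite{lw}. A sample of size $m$ has at most $130\,m^{128}$ committees. Each is independent of the at least $m-128$ examples that it does not use. By Hoeffding's inequality and a union bound, the committee with least training error has expected error at most $1/32+O(\sqrt{\log m/m})$. This is at most $1/16$ for some universal $m=m_0$.

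With $d$ blocks, apply this learner to the first $m_0$ examples from the block of the test input. Among $n+1$ draws, at most $dm_0$ lie in blocks that receive at most $m_0$ draws. By exchangeability, the test input's block has fewer than $m_0$ training examples with probability at most $dm_0/(n+1)$. Hence $n=16dm_0$ examples give expected error at most $1/8$.
\end{proof}

\begin{lemma}[Small error is hard]\label{lem:hard}
For $\eps\le1/64$, we have $n(\eps)\ge d\log_2(1/\eps)/(32\eps)$.
\end{lemma}
\begin{proof}
Let $\theta=4\eps$ and $L=\log_2((1-\theta)/\theta)$, so that $L\ge\log_2(1/(8\eps))\ge\frac12\log_2(1/\eps)$. Fix a learner with $n\le dL/(4\theta)$ examples. We show that its expected error exceeds $\eps$ for some target.

Call the first $N=\lceil L/\theta\rceil$ inputs of each block \emph{active}, and let the input distribution be uniform on the active inputs. Choose the target at random as follows. Make each active input positive independently with probability $\theta$. Given the labels, choose the pointers of each active pair in a block independently and uniformly among the options that the rules allow. Make all other inputs negative. They point to the active negatives of their block, and to each other in index order. No active input points to them, so they reveal nothing. This configuration obeys the rules.

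Condition on the sampled inputs, on the test input $x$, and on the labels of all inputs other than $x$. Suppose that $x$ was not sampled, and let $r$ be the number of distinct sampled positives in its block. The only observed bits whose law could depend on $y(x)$ are the bits $A(x',x)$ for sampled $x'$ in that block. Given $y(x)$, they are independent of each other and of all other observed bits. There are two cases.
\begin{itemize}
\item If $x'$ is negative, then $A(x',x)$ is a fair coin under either label of $x$. This follows from (R2) when $x$ is positive and from (R3) when $x$ is negative.
\item If $x'$ is positive, then $A(x',x)=1$ when $x$ is positive, and it is a fair coin when $x$ is negative.
\end{itemize}
So the posterior odds that $x$ is positive are either $0$ or $2^r\theta/(1-\theta)$. If $r\le L$, they are at most $1$, and predicting a negative label is Bayes optimal. Every learner then errs with probability at least $\theta$.

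The test input is sampled with probability at most $n/(dN)\le1/4$. The expected number of positive training examples in its block is $\theta n/d\le L/4$, so $r>L$ with probability at most $1/4$. Hence the expected error is at least $\theta/2=2\eps$. It follows that $n(\eps)>dL/(4\theta)\ge d\log_2(1/\eps)/(32\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Lemmas~\ref{lem:lower} and~\ref{lem:easy} give $\denc\le1+2n(1/8)\lesssim d$. Conversely, choose one input from each block. The blocks can be configured independently, so these inputs carry a cube of $2^d$ patterns with a perfect matching of twins in every direction. Thus $\denc\ge d$. The upper bound on $n(\eps)$ follows from Lemmas~\ref{lem:easy} and~\ref{lem:boost}, and the lower bound is Lemma~\ref{lem:hard}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boost}]
The upper bound is Lemma~\ref{lem:boost} with $\alpha=1/4$. For the lower bound, let $d=\lfloor m/(16m_0)\rfloor$ and take a target in $\G_d$. Let the oracle look up the annotations of the examples passed to it and run the learner of Lemma~\ref{lem:easy}. This is a weak learner with sample size $m$. Anyone who holds the annotations of the booster's training examples can simulate every call to it. The booster thus becomes a learner for $(\G_d,\{f\})$, and Lemma~\ref{lem:hard} applies.
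\end{proof}

\section{Limits and counterexamples}\label{app:examples}

Write $H_2$ for the binary entropy function, and note that $1-H_2(1/4)>1/6$.

\begin{proof}[Proof of Proposition~\ref{prop:k}]
Suppose that $\F\circ\G$ shatters $N$ inputs. Draw their labeling uniformly, choose a target that realizes it, and sample inputs uniformly from these $N$. Given the sampled inputs, $n$ examples carry at most $n(k+1)$ bits. By Fano's inequality, expected error $1/4$ requires at least $N(1-H_2(1/4))$ bits about the labeling. So $v\le6(k+1)\,n(1/4)$. Theorems~\ref{thm:split} and~\ref{thm:dim} at a constant value of $\eps$ give $n(1/4)\lesssim\denc+\dhead$. They also give $n(\eps)\gtrsim(\denc+\dhead)/\eps$, and the second claim follows from (F1).

For attainment, take $d\ge2$ blocks of $k-1$ inputs with arbitrary labels. Annotate each input with its own label, followed by all the labels in its block. Then $v=d(k-1)$. A learner errs only on unseen blocks, so $n(\eps)\le d/\eps$.
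\end{proof}

In the next three examples, the only head reads the label from the first coordinate of the annotation.

\textbf{Staying inside the architecture can cost a factor of $k$.} This example is adapted from \cite{ds}. Let $\X=\{1,\dots,N\}$ with $N$ even, and let $k=N+1$. For each set $S$ of size $N/2$, let $g_S(x)=(1,\mathbf 1_S)$ for $x\in S$ and $g_S(x)=0$ otherwise. A learner can predict $0$ until it sees a positive, which reveals $S$. Its expected error is at most $1/(n+1)$.

Now draw $S$ uniformly, and draw inputs uniformly from its complement. After $n\le N/4$ examples, each input lies outside $S$ with posterior probability at least $(N/2-n)/(N-n)\ge1/3$. So any learner that outputs some $g_{\hat S}$ has expected error $\E|\hat S\setminus S|/(N/2)\ge1/3$.

\textbf{Perfect matchings ask too much.} Let $\X=\mathbb N$, and write the labels as $\sigma_x=\pm1$. Annotate $x$ with its label and integers $B(x,x')$ for $x'\ne x$, subject to
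\[
\sigma_{x'}B(x,x')+\sigma_xB(x',x)=1 .
\]
A twin at $x'$ flips $\sigma_{x'}$ and preserves $B(x,x')$. If a list of patterns on two or more points had perfect matchings in every direction, both terms above would average to zero over the list. This is impossible, so the dimension with perfect matchings is one.

However, on any finite set we may draw uniform labels and then, for each $x<x'$, draw the first term independently and uniformly from $\{-K,\dots,K\}$. Flipping $\sigma_{x'}$ changes the law of each $B(x,x')$ by $O(1/K)$ in total variation. As $K\to\infty$, the other annotations reveal nothing about $\sigma_{x'}$. So the problem is unlearnable.

\textbf{Pseudo-cubes ask too little.} Let $\X$ be finite. Annotate each input with its label and a guess at the whole labeling. Require only that, in some ordering of $\X$, each guess is correct on its own input and on all earlier ones. Every pattern on $\X$ has a twin at every $x$: flip the label of $x$, move it last, and give it a correct guess. Yet in any sample, the guess of the latest input is consistent with all observed labels. This is a compression scheme of size one, so the error is $O(\log n/n)$ whatever the size of $\X$ \cite{lw}.

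\textbf{Splitting fails for random concepts.} Let $\X=\{1,\dots,N\}$, and index both encoders and heads by nonzero $r\in\mathbb F_2^N$. Encoder $r$ maps $x$ to $(x,z)$, where $z$ is drawn afresh and uniformly subject to $\langle r,z\rangle=0$. Head $r$ maps $(x,z)$ to $r_x+\langle r,z\rangle$. If the two indices agree, the label is $r_x$. If they differ, it is a fair coin independent of $x$. So a learner that knows either index has a Bayes optimal predictor without any data.

Now let the indices be equal, uniformly random and unknown, with uniform inputs. Given $r$, the vector $z$ has $N-1$ bits of entropy, so each example carries at most two bits about $r$. By Fano's inequality, error $1/4$ takes $\Omega(N)$ examples.

\end{document}
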